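# A short convergence proof for the primal-dual interior point method for diff-convex problems on symmetric cones

Claude

*Autonomous unpublished manuscript*

Valkonen showed that a primal-dual interior point method for diff-convex problems on a symmetric cone of rank $r$ reduces the complementarity gap by a factor $\tau$ in $O(Mr\log\tau^{-1})$ iterations, provided that the Newton systems are solvable and obey a uniform conditioning bound $M$. We give a short proof under the same hypotheses, covering all three neighbourhoods and all admissible scalings. It rests on writing each new Jordan product as a sum of two elements of a convex cone. We also show that the iterates stay feasible, provided that steps in the widest neighbourhood are capped at one, and that this cap cannot be omitted. Finally, for the associated filter method, with bounded objective values and gaps and a restoration oracle that does not fail, a direct count removes a logarithm from the known iteration bound.

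**Keywords:** Symmetric cone, Jordan algebra, diff-convex, interior point, filter method

**AMS Subject Classification:** 90C26, 90C51, 17C99

## 1. Introduction

Let $f_\nu:=f-\nu$, where

$$f(y):=\sup\{\langle B_f^*y+c_f,p_f\rangle \mid p_f\in\mathcal K_f,\ A_fp_f=b_f\},$$

$\mathcal K_f$ is a closed symmetric cone, the constraint set is non-empty and bounded, and $\nu$ has the same form with its own data. Put $\mathcal K:=\mathcal K_f\times\mathcal K_\nu$, and assemble $A,b,c$ blockwise. With $B^*y:=(B_f^*y,B_\nu^*y)$ and $B_-p:=B_fp_f-B_\nu p_\nu$, call $(p,d,y,\lambda)$ *feasible* if

$$Ap=b,\quad B_-p=0,\quad B^*y+A^*\lambda+d+c=0,\quad p,d\in\mathcal K. \tag{1}$$

In this case every $p'$ in the constraint set of $f$ satisfies

$$\langle B_f^*y+c_f,p'-p_f\rangle=\langle d_f,p_f-p'\rangle\le\langle p_f,d_f\rangle,$$

and likewise for $\nu$. Hence $B_fp_f=B_\nu p_\nu$ is an approximate subgradient of both functions at $y$, with errors adding up to at most $\epsilon:=\langle p,d\rangle$. Such a point $y$ is called *$\epsilon$-semi-critical*.

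Valkonen [7] extended primal-dual path following to the system (1). The main convergence result, [7, Theorem 4.8], says that $O(Mr\log\tau^{-1})$ iterations reduce $\epsilon$ by the factor $\tau$. Here $r$ is the rank of $\mathcal K$, the Newton systems are assumed solvable, and $M$ is the uniform bound of Assumption 3.2 below. Our purpose is a simpler proof of this theorem.

The original proof adapts the analysis of Schmieta and Alizadeh [6], and we know of no later one. It passes through six lemmas. From [6] it imports eigenvalue perturbation inequalities, a comparison of the spectra of $p\circ d$ and $Q_{p^{1/2}}d$, the symmetry and scaling invariance of the neighbourhoods, and separate residual estimates for narrow and wide neighbourhoods. Positivity of the iterates is then obtained from a determinant formula.

None of these tools is needed. In terms of the product $p\circ d$, each neighbourhood is a convex cone. The step length rule writes the new product as a sum of two elements of this cone, so no perturbation estimate is required. A factor of a positive definite product cannot be singular, which gives positivity. The scaling just used remains admissible after the step, so different scalings need not be compared. What remains is one norm estimate, the same for all three neighbourhoods.

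The general plan of bounding the second-order term of the Newton step is classical; see [8, Chapter 5]. The multiplication by $H_0$ in Lemma 3.3 is taken from [7], and is dictated by the hypothesis. The observation on singular factors also appears in [7, Lemma 3.14], although the convergence proof there takes the determinant route. Pairs with a positive definite Jordan product were studied earlier by Monteiro and Pang [4] and by Yoshise [9]. We prove everything that we use, apart from textbook facts on Jordan algebras.

Section 2 collects those facts. Sections 3.1 and 3.2 contain the whole proof of the main theorem, and the remainder is supplementary. Section 3.3 shows that the usual scalings are admissible, and Section 3.4 records two corrections concerning steps longer than one. Section 4 reproves and sharpens the globalisation result [7, Theorem 6.2].

## 2. Preliminaries

### 2.1. *Euclidean Jordan algebras*

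The facts in this section can be found in [2, Chapters II–III]. Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$ with unit $e$. The inner product $\langle x,z\rangle:=\operatorname{tr}(x\circ z)$ makes every operator $L(x):z\mapsto x\circ z$ self-adjoint. We write $\|\cdot\|$ for its norm and for the induced operator norm.

Each $x$ has a spectral decomposition $x=\sum_{i=1}^r\zeta_ie_i$ in a Jordan frame, where $e_i\circ e_j=\delta_{ij}e_i$, $\operatorname{tr}e_i=1$ and $\sum_ie_i=e$. Powers of $x$ are defined through the eigenvalues $\zeta_i$. Self-adjointness of $L(x)$ gives

$$\langle e_i,x\circ z\rangle=\zeta_i\langle e_i,z\rangle\qquad(z\in\mathcal J). \tag{2}$$

We set $\mu(x):=\operatorname{tr}x/r$. As $\mu(x)e$ is the orthogonal projection of $x$ onto $\mathbb Re$, both $|\mu(x)|$ and $\|x-\mu(x)e\|$ are at most $\|x\|$.

### 2.2. *Symmetric cones*

The cone $\mathcal K$ of $\mathcal J$ consists of the elements with non-negative eigenvalues, and its interior of those with positive eigenvalues. We write $x\preceq z$ for $z-x\in\mathcal K$. The cone is convex and self-dual. In particular, $\langle e_i,z\rangle>0$ for $z\in\operatorname{int}\mathcal K$.

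The operator $L(x)$ is positive semidefinite for $x\in\mathcal K$, and definite for $x\in\operatorname{int}\mathcal K$. Applied to $\|x\|e\pm x$, this gives $\|x\circ z\|\le\|x\|\|z\|$ for all $x,z$.

For $v\in\operatorname{int}\mathcal K$, the self-adjoint operator $Q_v:=2L(v)^2-L(v^2)$ maps $\mathcal K$ onto itself and has inverse $Q_{v^{-1}}$. The *scaling* $(p,d)\mapsto(Q_vp,Q_v^{-1}d)$ therefore preserves $\langle p,d\rangle$, as well as membership in $\mathcal K$ and in $\operatorname{int}\mathcal K$.

## 3. The primal-dual interior point method

### 3.1. *Neighbourhoods*

Fix $\gamma,\sigma\in(0,1)$, and define

$$\begin{aligned}
N_F&:=\{w\mid \|w-\mu(w)e\|\le\gamma\mu(w)\},\\
N_2&:=\{w\mid (1-\gamma)\mu(w)e\preceq w\preceq(1+\gamma)\mu(w)e\},\\
N_{-\infty}&:=\{w\mid (1-\gamma)\mu(w)e\preceq w\}.
\end{aligned}$$

Since $\mu(\cdot)$ is linear, these are convex cones, and $N_F\subset N_2\subset N_{-\infty}$. Taking traces shows that $\mu(w)\ge0$ on $N_{-\infty}$. If moreover $\mu(w)>0$, then $w\in\operatorname{int}\mathcal K$. The first two cones are invariant under the reflection $w\mapsto2\mu(w)e-w$.

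Fix $\bullet\in\{F,2,-\infty\}$. We call a pair $(p,d)$ *centred* if $p,d\in\operatorname{int}\mathcal K$ and $p\circ d\in N_\bullet$. A scaling is *admissible* for a pair if the scaled pair is centred.

In the notation of [7], the centred pairs form $\mathcal C^*_\bullet(\gamma)$. The set $\mathcal C_\bullet(\gamma)$ consists of the interior pairs with $Q_{p^{1/2}}d\in N_\bullet$. As $Q_{p^{-1/2}}p=e$, these are exactly the pairs for which $v=p^{-1/2}$ is admissible.

### 3.2. *Rate of convergence*

Let $(p,d)$ be centred, put $q:=p\circ d$ and $\mu:=\mu(q)>0$, and suppose that

$$d\circ\Delta p+p\circ\Delta d=\sigma\mu e-q. \tag{3}$$

With $\Delta:=\Delta p\circ\Delta d$, the product of $p(\alpha):=p+\alpha\Delta p$ and $d(\alpha):=d+\alpha\Delta d$ is

$$q(\alpha)=(1-\alpha)q+\alpha\sigma\mu e+\alpha^2\Delta. \tag{4}$$

Put $\kappa:=(\|\Delta-\mu(\Delta)e\|-\gamma\mu(\Delta))/(\gamma\mu)$. The step length $\hat\alpha$ of [7] is the largest number such that every $\alpha\in[0,\hat\alpha]$ satisfies

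$$\kappa\alpha^2\le\sigma\alpha-2(\alpha-1)_+, \tag{5}$$

$$2\alpha\,\mu(\Delta)\le(1-\sigma)\mu. \tag{6}$$

It is finite: by (6) if $\mu(\Delta)>0$, and by (5) otherwise. We do not need its closed form; see Remark 3.7.

**Lemma 3.1:** *Let $0<\alpha\le\hat\alpha$, with $\alpha\le1$ if $\bullet=-\infty$. Then $p(\alpha),d(\alpha)\in\mathcal K$, and this pair is centred unless $\mu(q(\alpha))=0$.*

**Proof:** Let $s\in[0,\alpha]$. By the definition of $\kappa$, condition (5) at $s$ says precisely that

$$w:=\big(\sigma s-2(s-1)_+\big)\mu e+s^2\Delta\in N_F.$$

By (4),

$$q(s)=\begin{cases}(1-s)q+w,&s\le1,\\ (s-1)(2\mu e-q)+w,&s>1.\end{cases}$$

Both summands lie in the convex cone $N_\bullet$, so $q(s)\in N_\bullet$.

Thus $\mu(q(s))=\mu-s(1-\sigma)\mu+s^2\mu(\Delta)$ is non-negative. By (6) it is strictly decreasing on $[0,\alpha]$. Hence $q(s)\in\operatorname{int}\mathcal K$, except when $s=\alpha$ and $\mu(q(\alpha))=0$. As long as $q(s)$ is interior, (2) shows that neither $p(s)$ nor $d(s)$ has a zero eigenvalue, so neither meets the boundary of $\mathcal K$. Both start in the interior, and the claim follows by continuity. □

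The hypothesis of [7, Theorem 4.8] is that the following holds at every iteration, with one constant $M$.

**Assumption 3.2:** There are $\beta\in[0,1)$ and an invertible linear operator $H_0$, with $H_0q=q^{1/2}$ and $H_0e=q^{-1/2}$, such that

$$-\langle u_p,u_d\rangle\le\beta\|u_p\|\|u_d\|\quad\text{and}\quad\|H_p^{-1}\|\|H_d^{-1}\|\le(1-\beta)M.$$

Here $H_p:=H_0L(d)$, $H_d:=H_0L(p)$, $u_p:=H_p\Delta p$ and $u_d:=H_d\Delta d$.

**Lemma 3.3:** *Let $\rho:=\min\{\gamma\sigma,1-\sigma\}$. Under Assumption 3.2,*

$$\min\{1,\hat\alpha\}\ge\alpha_0:=\frac{(1-\gamma)\rho}{Mr}.$$

**Proof:** Since $H_pp=H_dd=q^{1/2}$, we have $r\mu=\langle p,d\rangle\le M\|q^{1/2}\|^2=Mr\mu$. Thus $M\ge1$ and $\alpha_0<1$.

Applying $H_0$ to (3) gives $u_p+u_d=\sigma\mu q^{-1/2}-q^{1/2}$. Therefore

$$\begin{aligned}
2\|\Delta\|&\le2\|\Delta p\|\|\Delta d\|\le 2(1-\beta)M\|u_p\|\|u_d\|\le M\|u_p+u_d\|^2\\
&=M\big(\sigma^2\mu^2\operatorname{tr}q^{-1}+(1-2\sigma)r\mu\big)\le\frac{Mr\mu}{1-\gamma}.
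\end{aligned}$$

The third inequality follows by expanding the square. The last uses $q\succeq(1-\gamma)\mu e$ and $1-2\sigma\le(1-\sigma^2)/(1-\gamma)$.

For $0\le\alpha\le\alpha_0$ we thus have $2\alpha\|\Delta\|\le\rho\mu$. As $\gamma\mu\kappa\le2\|\Delta\|$ and $\mu(\Delta)\le\|\Delta\|$, both (5) and (6) hold. □

With the choice $\alpha=\hat\alpha$ in Step (4), the following is [7, Algorithm 4.1].

**Algorithm 3.1:** Interior point method

1. Take a target $\underline\mu>0$ and a feasible point with $(p,d)\in\mathcal C_\bullet(\gamma)$.
2. Select any scaling $v$ admissible for $(p,d)$.
3. Find a direction with $A\Delta p=0$, $B_-\Delta p=0$ and $B^*\Delta y+A^*\Delta\lambda+\Delta d=0$, such that (3) holds for the scaled pair and the scaled direction $(Q_v\Delta p,Q_v^{-1}\Delta d)$. Fail if there is none.
4. Compute $\hat\alpha$ from the scaled quantities. Move along the direction by $\alpha=\hat\alpha$, or by the *capped* step $\alpha=\min\{1,\hat\alpha\}$.
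5. Stop if $\mu=\langle p,d\rangle/r\le\underline\mu$. Otherwise return to Step (2).

**Theorem 3.4:** *Assume that Step (3) never fails, and that the scaled quantities satisfy Assumption 3.2 at each iteration with the same $M$. Let $\overline\mu>\underline\mu$ be the initial value of $\mu$, and $\tau:=\underline\mu/\overline\mu$.*

*(i) For each $\bullet\in\{F,2,-\infty\}$, with or without the cap,*

$$\left\lceil\frac{2Mr\log\tau^{-1}}{(1-\gamma)(1-\sigma)\rho}\right\rceil$$

*iterations suffice for $\mu\le\underline\mu$. For fixed $\gamma$ and $\sigma$, this is $O(Mr\log\tau^{-1})$.*

*(ii) Suppose that the steps are capped if $\bullet=-\infty$. Then Step (2) can always be carried out, every iterate is feasible, and the final $y$ is $r\underline\mu$-semi-critical.*

**Proof:** (i) Scaling does not change $\mu$. By (4), (6) and Lemma 3.3, an iteration replaces $\mu$ with

$$\mu-\alpha(1-\sigma)\mu+\alpha^2\mu(\Delta)\le\big(1-\tfrac12(1-\sigma)\alpha\big)\mu\le\exp\big(-\tfrac12(1-\sigma)\alpha_0\big)\mu.$$

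Iterating this inequality gives the bound.

(ii) The direction preserves the linear equations in (1), and Lemma 3.1 keeps $p$ and $d$ in $\mathcal K$. At the start, $v=p^{-1/2}$ is admissible. After any non-final step, Lemma 3.1 says that the scaling just used is still admissible. Semi-criticality follows from feasibility, as shown in Section 1. □

Part (i) is [7, Theorem 4.8], and part (ii) shows that the method is well defined.

### 3.3. *Operator-commutative scalings*

In practice one selects a new scaling at each iteration, such that the scaled elements operator-commute, that is, share a Jordan frame. Theorem 3.4 covers this choice once it is known to be admissible. That fact follows from [6]. For completeness we derive it from (2), by way of the Jordan-algebraic Lyapunov lemma; cf. [5].

We use two further textbook facts [2, Chapters II and IV]. First, $(Q_vp)^{-1}=Q_v^{-1}p^{-1}$ and $Q_{Q_vp}=Q_vQ_pQ_v$. Second, if $p$ has eigenvalues $\zeta_i$, then $L(p)$ and $Q_p$ act on the orthogonal Peirce spaces of its frame as the scalars $(\zeta_i+\zeta_j)/2$ and $\zeta_i\zeta_j$. In particular, $L(p)^2-Q_p$ is positive semidefinite.

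**Lemma 3.5:** *If a pair has an admissible scaling, then every operator-commutative scaling is admissible for it. In particular, the pair lies in $\mathcal C_\bullet(\gamma)$.*

**Proof:** Let $(p,d)$ be any scaled version of the pair. For $t\in\mathbb R$, put $x:=d-tp^{-1}$, so that $p\circ x=q-te$. Under scaling, $x$ transforms like $d$. Hence the conditions $x\succeq0$ and $x\preceq0$, and the number $\langle x,Q_px\rangle$, do not depend on the scaling.

For every scaling and either sign, we have

$$\pm(q-te)\succeq0\implies\pm x\succeq0,\qquad\langle x,Q_px\rangle\le\|q-te\|^2.$$

The implication is (2) with $z=p$, and the inequality is the semidefiniteness just noted. When $p$ and $d$ share a frame, a coordinatewise calculation turns the implication into an equivalence and the inequality into an equality. Now take $t=(1\pm\gamma)\mu$ for $N_2$ and $N_{-\infty}$, and $t=\mu$ for $N_F$. The last claim is the case of the scaling that sends $p$ to $e$. □

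For instance, the Nesterov–Todd scaling makes $p=d$. Then $H_0=L(p)^{-1}$ gives $H_p=H_d=I$, and Assumption 3.2 asks only that $(1-\beta)^{-1}\le M$.

### 3.4. *Steps longer than one*

The cone $N_{-\infty}$ need not be invariant under the reflection used in Lemma 3.1. The next example shows that the cap in Theorem 3.4(ii) cannot be omitted. It should therefore also be added to the case $\bullet=-\infty$ of [7, Lemma 4.1].

**Example 3.6** Let $\mathcal J=\mathbb R^3\times\mathbb R^2$ with the componentwise product, $c=0$, and

$$Ap=(p_1+p_2,\,p_3,\,p_4+p_5),\quad b=(2,1,2),\quad B_fp_f=2(p_1-p_2),\quad B_\nu p_\nu=p_4-p_5.$$

Thus $f(y)=4|y|$ and $\nu(y)=2|y|$. Take $\gamma=\sigma=1/2$, $y=0$, $p=e$, $d=(1,1,6,1,1)$ and $\lambda=-(1,6,1)$. This point is feasible, and is centred for $\bullet=-\infty$ with $\mu=2$.

For $v=e$, Step (3) is solved by $\Delta p=0$, $\Delta y=0$ and $\Delta d=(0,0,-5,0,0)$. Assumption 3.2 holds with $H_0=L(q^{-1/2})$, $\beta=0$ and $M=\sqrt6$. However, $\Delta=0$ gives $\hat\alpha=4/3$, and the third component of $d(\hat\alpha)$ is $-2/3$.

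**Remark 3.7:** In [7], $\hat\alpha=\min\{\bar\alpha,\check\alpha\}$, where $\bar\alpha$ is derived from (5) and $\check\alpha$ from (6). For $\kappa<0$, the square-root expression in [7, (21)] is the larger root of the quadratic in (5), whereas the accompanying proof calls for the smaller one. We have followed the proof. Theorem 3.4(i) holds for the printed value too, since it uses only (6) and $\alpha\ge\alpha_0$.

## 4. The filter method

### 4.1. *The method*

To dispense with Assumption 3.2, [7, Algorithm 6.1] uses a filter in the sense of Fletcher and Leyffer [3]. This is a set $\mathcal F\subset\mathbb R\times[0,\infty)$. Given $\theta_{\mathcal F}>0$ and $\delta_{\mathcal F}\in(0,1)$, a pair $(g,h)$ is *acceptable* if

$$g\le g'-\theta_{\mathcal F}h'\quad\text{or}\quad h\le(1-\delta_{\mathcal F})h'\qquad\text{for each }(g',h')\in\mathcal F. \tag{7}$$

To *insert* a pair is to add it to $\mathcal F$ and delete the other entries that are at least as large in both coordinates.

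The $k$-th iterate is assigned the pair $(g_k,h_k):=(f_\nu(y),\langle p,d\rangle)$, and the method stops once $h_k\le\underline\epsilon$, for a given $\underline\epsilon>0$. Otherwise it computes a direction and a step as in Algorithm 3.1, capped if $\bullet=-\infty$. With a fixed $\delta\in(0,1)$, it then halves the step until one of the following occurs.

**(a)** There is no direction, or the trial point has $h>(1-\delta)h_k$. Then $(g_k,h_k)$ is inserted and a restoration oracle is called. Unless it fails, the oracle either stops at an $\underline\epsilon$-semi-critical point, or returns an acceptable feasible iterate in $\mathcal C_\bullet(\gamma)$.

**(b)** The trial point is acceptable and has $h\le(1-\delta)h_k$, but the decrease predicted by a linear model of $f_\nu$ is below a fixed positive multiple of $h_k$. Then $(g_k,h_k)$ is inserted and the step is taken.

**(c)** The trial point is acceptable and has $h\le(1-\delta)h_k$, the predicted decrease reaches that threshold, and $f_\nu$ achieves a fixed positive fraction of it. Then the step is taken without insertion.

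The halving ends, because $h\to h_k$ as the step tends to zero. All iterates are feasible by Lemma 3.1.

### 4.2. *Rate of convergence*

The bound in [7, Theorem 6.2] is $O(\tau^{-1}(\log\tau^{-1})^2)$. It is obtained by counting the insertions with a covering argument, and multiplying by the number of iterations between restorations. We apply the covering argument to the iterates themselves. A count by strips is also used, for a different filter method, in [1].

**Theorem 4.1:** *Let $f_\nu$ be bounded below. Assume that the initial filter contains $(\overline g,0)$, that the initial iterate is acceptable, and that restoration never fails. Then the method stops at an $\underline\epsilon$-semi-critical point after finitely many iterations.*

*Suppose also that $\overline\epsilon>\underline\epsilon$ is an upper bound for $\overline g-\inf f_\nu$ and for every $h_k$. Put $\tau:=\underline\epsilon/\overline\epsilon$ and $\delta':=\min\{\delta,\delta_{\mathcal F}\}$. Then the number of iterations, not counting the work inside the oracle, is at most*

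$$\Big(1+\frac1{\theta_{\mathcal F}\tau}\Big)\Big(1+\frac{\log\tau^{-1}}{\delta'}\Big)=O(\tau^{-1}\log\tau^{-1}).$$

**Proof:** Consider only iterates with $h_k>\underline\epsilon$. The entry $(\overline g,0)$ is never deleted, so $g_k\le\overline g$. We claim that for $k<l$,

$$g_l\le g_k-\theta_{\mathcal F}\underline\epsilon\quad\text{or}\quad h_l\le(1-\delta')h_k. \tag{8}$$

If none of the iterations $k,\dots,l-1$ is of type (a), the second alternative holds. Otherwise, let $j\ge k$ be the first iteration with an insertion. The iterations from $k$ to $j-1$ are of type (c), so $g_j\le g_k$ and $h_j\le h_k$. An entry is deleted only in favour of a pair that is no larger in either coordinate. From this insertion onwards, the filter therefore contains some $(g',h')$ with $g'\le g_k$ and $\underline\epsilon<h'\le h_k$. Iterate $l$ is tested during or after a restoration that follows this insertion, so (7) gives (8).

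Cover $[\inf f_\nu,\overline g]$ by at most $1+(\overline g-\inf f_\nu)/(\theta_{\mathcal F}\underline\epsilon)$ half-open intervals of length $\theta_{\mathcal F}\underline\epsilon$. By (8), between successive visits of $g_k$ to one interval, $h_k$ is multiplied by at most $1-\delta'$. Each interval is therefore visited finitely often, and at most $1+(\log\tau^{-1})/\delta'$ times if always $h_k\le\overline\epsilon$. □
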